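# The limits of no-interaction: when pointwise bounds are sharp for off-policy evaluation beyond overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without overlap, the value of a new policy is in general only partially identified. Under a Lipschitz assumption, Khan, Saveski and Ugander (2023) obtain the sharp bounds by bounding the mean outcome at each covariate value separately and then averaging. They ask which other assumptions have this *no-interaction property*. We answer this question, at the population level, for all assumptions that confine the $k$th derivative of the conditional mean on $\mathbb R^d$, $d\ge2$, to a fixed convex body. The property holds for all overlap regions and conditional means if and only if $k=1$, or $k=2$ and the body is a matrix interval $\{A\preceq M\preceq B\}$. We then measure the cost of ignoring interaction under a Euclidean operator-norm bound of order $k\ge3$. If the true mean satisfies the bound with a fixed relative margin, averaged pointwise bounds are too wide by a worst-case factor of exact order $d^{(k-2)/2}$. Without a margin, the factor is unbounded already for $d=2$.

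## 1 Introduction

Off-policy evaluation uses data logged under one policy to assess another. If the logging policy never takes an action on part of the covariate space, the data contain no outcomes for that action there. One can then assume that the conditional mean outcome $\mu$ is smooth, and report the range of policy values compatible with the data and the assumption.

Khan, Saveski and Ugander (2023) showed that this range is simple when $\mu$ is Lipschitz. All unobserved units can sit at their individual lower bounds at once, and likewise at their upper bounds. The sharp bounds are therefore averages of unit-level quantities that do not depend on the policy being evaluated. Their estimator and its analysis rest on this no-interaction property. They propose higher-order smoothness as an extension, and in their Appendix D they ask which assumptions and combinations retain the property.

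In this work, we determine how far the property extends among assumptions of the form $D^k\mu\in K$, where $K$ is a convex body and there are $d\ge2$ covariates.

- **Classification.** The property always holds at order one. At order two it holds exactly when $K$ is a matrix interval, and at higher orders it never holds (Theorem 1).
- **Combinations.** Boundedness and monotonicity can be added to Lipschitz or operator-norm Hessian bounds. Lower-order restrictions that leave some slack cannot restore the property once it fails (Theorem 2).
- **Cost.** For operator-norm bounds of order $k\ge3$ that hold with a fixed relative margin, the worst-case ratio of pointwise to sharp width has order $d^{(k-2)/2}$ (Theorems 3 and 4). Without a margin it is unbounded for every $d\ge2$ (Theorem 5).

One example shows how large the effect can be. Let the overlap region be the cube $[-1/\sqrt3,1/\sqrt3]^d$, with $\mu=0$ there. Let the target population be uniform on $[-1,1]^d$, and assume that third directional derivatives are at most $d^{-3/2}$ in absolute value. As $d$ grows, the best possible intervals for individual units keep an average width bounded away from zero. Yet the population mean is identified to within $O(d^{-1/2})$.

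### 1.1 Related work

One line of work constructs bounds point by point. It includes the bounded-outcome analysis of Manski (1990) and the Lipschitz bounds of Ben-Michael et al. (2021), Khan et al. (2023) and Koo et al. (2026). Pfister and Bühlmann (2024) give pointwise Taylor bounds of any order. Theorem 1(ii) of their June 2024 version asserts that these are limits of admissible functions, which would suggest no interaction at any order. That assertion fails already at order two, because a minimum of Taylor bounds, such as $\min\{(x-1)^2,(x+1)^2\}$, can have a kink. The distinction between pointwise and simultaneous sharpness is familiar from other identification problems (Firpo and Ridder, 2019).

A second line of work concerns extension of functions, and supplies the positive half of our classification. Extremal Lipschitz extensions go back to McShane (1934), and Beliakov (2005) adds monotonicity. For Lipschitz gradients in Euclidean space, extremal extensions are due to Wells (1973) and Le Gruyer and Phan (2015). Azagra, Le Gruyer and Mudarra (2018) give a convex-envelope formula for them, and Deck and Mudarra (2025) also preserve a Lipschitz constant in the convex case. Theorem 2(a) is a modest extension of these constructions. In one variable, envelopes of every order are described by perfect splines (Micchelli, Rivlin and Winograd, 1976).

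Finally, a divide between second and third derivatives is known for approximation on Hilbert space (Wells, 1973; Nemirovskii and Semenov, 1973). Theorems 3 and 4 are a quantitative relative of it, proved with Ilmanen's insertion lemma (see Bernard, 2010) and Lindeberg's replacement argument. To our knowledge, the necessity half of Theorem 1, Theorem 2(b), and the width comparisons in Theorems 3–5 are new.

## 2 Model and notation

We use the binary-action model of Khan et al. (2023). Covariates $X\in\mathbb R^d$ have density $p$, and the outcome is observed with probability $\pi_b(X)$. Its conditional mean $\mu$ is assumed to lie in a class $\mathcal F$ of continuous functions on $\mathbb R^d$. The *overlap region* $S=\{\pi_b>0\}$ is always the closure of a nonempty open set. We assume $p>0$ on $S$, so that $\mu$ is identified there.

For an evaluation policy $\pi_e$, the unidentified part of the value is $\int\mu w$, where $w=\pi_e\,p\,\mathbf 1_{S^c}$. A *weight* is a bounded, compactly supported, measurable function $w\ge0$. Every weight arises from some $p$ and $\pi_e$, up to a positive multiple and its values on $S$. Those values do not affect the widths defined below.

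The identified set and its pointwise envelopes are
$$\mathcal I=\{f\in\mathcal F: f=\mu\text{ on }S\},\qquad \mu^-(x)=\inf_{f\in\mathcal I}f(x),\qquad \mu^+(x)=\sup_{f\in\mathcal I}f(x).$$
We compare the width of the sharp interval for the policy value with the width obtained by averaging the best pointwise bounds:
$$W_{\rm sharp}=\sup_{f,g\in\mathcal I}\int(f-g)\,w\ \le\ \int(\mu^+-\mu^-)\,w=W_{\rm pt}.$$

**Definition.** The class $\mathcal F$ has the *no-interaction property* if $\mu^-,\mu^+\in\mathcal I$ for every overlap region $S$ and every $\mu\in\mathcal F$.

Khan et al. describe the property as redundancy of the constraints between no-overlap points in a linear program. Redundancy depends on how the constraints are written. Our definition keeps its consequence, simultaneous attainment, which does not.

Let $\mathrm{Sym}^k$ be the space of symmetric $k$-linear forms on $\mathbb R^d$, with the operator norm $\|T\|=\max_{|v|=1}|T(v,\dots,v)|$, where $|\cdot|$ is the Euclidean norm. A *convex body* $K\subset \mathrm{Sym}^k$ is a compact convex set with nonempty interior. We study
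$$\mathcal F_K=\{f\in C^{k-1}(\mathbb R^d): D^{k-1}f\text{ is Lipschitz and }D^kf\in K\text{ a.e.}\}.$$
Two examples are $\mathcal F^{\rm op}_{k,L}$, defined by $\|D^kf\|\le L$, and $\mathcal F^{\max}_{k,L}$, in which every partial derivative of order $k$ lies in $[-L,L]$. For a symmetric matrix $M$ we write $q_M(x)=x^\top Mx/2$.

The class $\mathcal F_K$ is closed under mollification and locally uniform limits. Translating $K$ amounts to adding a polynomial to every member. All members of $\mathcal I$ have the same derivatives up to order $k-1$ on $S$. By Arzelà–Ascoli, $\mathcal I$ is therefore compact under locally uniform convergence, and $\mu^\pm$ are continuous.

Taking $w$ to be the indicator of larger and larger balls shows that $\mathcal F_K$ has the property if and only if $W_{\rm pt}=W_{\rm sharp}$ for all $S,\mu,w$. Moreover, if a sharp bound equals $\int bw$ for all $w$, then concentrating $w$ at Lebesgue points of $b$ shows that $b$ is the corresponding envelope almost everywhere. So when the property fails, no policy-independent unit-level formulas give both sharp bounds.

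## 3 Assumptions without interaction

### 3.1 Smoothness assumptions

Our main result is the following classification. All proofs appear in Appendix A.

**Theorem 1.** *Let $d\ge2$ and $k\ge1$, and let $K\subset\mathrm{Sym}^k$ be a convex body. Then $\mathcal F_K$ has the no-interaction property if and only if either*

(a) *$k=1$, or*

(b) *$k=2$ and $K=\{M:A\preceq M\preceq B\}$ for symmetric matrices $A\prec B$.*

Up to adding a quadratic and changing coordinates linearly, case (b) is the single assumption $\|D^2\mu\|\le1$. The choice of matrix norm thus matters. Frobenius-norm and entrywise bounds on the Hessian both fail, since their balls have no greatest element in the order $\preceq$.

The main part of the proof takes the no-overlap region to be a slab and chooses $\mu$ so that the problem is invariant along it. Without interaction, perturbations that are constant along the slab must then reach as far as those that oscillate along it. This forces $K$ to be cut out by bounds on pure directional derivatives $\partial_v^k\mu$.

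At order two, shrinking the overlap region to a point finishes the argument. At higher orders, we build a $\mu$ whose nearly binding direction $v$ alternates between layers of the slab. A tiny oscillation in the outer layers can then be continued as a much larger one in the inner layers. Individual values move much further than their average along the slab can.

### 3.2 Combinations of assumptions

Fix $-\infty\le\ell\le u\le\infty$ and a subadditive function $c:\mathbb R^d\to[0,\infty]$ with $c(0)=0$. Let
$$\mathcal H=\{f:\ \ell\le f\le u,\ \ f(x+h)-f(x)\le c(h)\text{ for all }x,h\}.$$
For $0<\alpha\le1$, the choice $c(h)=L|h|^\alpha$ gives Hölder continuity. The choice $c(h)=L|h_+|^\alpha$, with $h_+$ the coordinatewise positive part, adds coordinatewise monotonicity.

For the negative result we allow any further restrictions that leave room for small local perturbations.

**Assumption 1.** $\mathcal F\subset\mathcal F_K$, and there are $f_0\in\mathcal F$, a point $x_0$ and $\epsilon_0>0$ such that:

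(i) $f_0$ is $C^k$ near $x_0$, and $D^kf_0(x_0)\in\operatorname{int}K$;

(ii) $\mathcal F$ contains every $f\in\mathcal F_K$ for which $f-f_0$ is supported within distance $\epsilon_0$ of $x_0$ and has $C^{k-1}$ norm at most $\epsilon_0$.

Part (ii) holds if the further restrictions are continuous inequalities on derivatives of order below $k$ that $f_0$ satisfies strictly at $x_0$.

**Theorem 2.**

(a) *If $c$ is finite and continuous, then $\mathcal H$ has the no-interaction property. For any $c$ as above and any $A\preceq0\preceq B$, so does $\mathcal H\cap\{f:A\preceq D^2f\preceq B\}$.*

(b) *If $\mathcal F_K$ lacks the property and $\mathcal F$ satisfies Assumption 1, then $\mathcal F$ lacks it too. The failure occurs for a compact overlap region.*

Khan et al. list Hölder continuity, and Lipschitz continuity with monotonicity, as cases with interaction. By part (a), both have the property in our sense when $\alpha\le1$ and the order is coordinatewise. The interaction in their Appendix D disappears once the two constraints are merged into $f(x+h)-f(x)\le L|h_+|$.

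## 4 The cost of ignoring interaction

Pointwise bounds remain valid when the property fails, so we ask how conservative they are. We focus on $\mathcal F^{\rm op}_{k,L}$, for which they are exactly sharp when $k\le2$. The constants $c_k,C_k>0$ depend only on $k$.

### 4.1 Upper bounds

**Theorem 3.** *Let $k\ge3$ and $\mathcal F=\mathcal F^{\rm op}_{k,L}$. Suppose that $\|D^k\mu\|\le(1-\delta)L$ a.e. for some $\delta\in(0,1]$. Then, for every overlap region and weight,*
$$W_{\rm pt}\le C_k\,\delta^{-1}d^{(k-2)/2}\,W_{\rm sharp}.$$

The proof builds one function that is comparable to $\operatorname{dist}(x,S)^k$ at every point. Its first two derivatives cost nothing in the dimension, and each further derivative costs a factor $\sqrt d$.

### 4.2 Lower bounds

The power of $d$ cannot be improved, even when the overlap region is a cube and $\mu=0$.

**Theorem 4.** *Let $k\ge3$ and $\mathcal F=\mathcal F^{\rm op}_{k,L}$. Let $a\in(0,1)$ be the largest node of the $\lceil k/2\rceil$-point Gauss–Legendre rule. Take $S=[-a,a]^d$ and $\mu=0$, and let $w$ be the uniform density on $[-1,1]^d$.*

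(a) *We have $W_{\rm pt}\ge c_kLd^{k/2}$ and $W_{\rm sharp}\le4Ld/k!$.*

(b) *If $U_1,\dots,U_n$ are independent draws from $w$, then with probability at least $1-n^2e^{-c_kd}$,*
$$\sup_{f,g\in\mathcal I}\frac1n\sum_{i=1}^n\{f(U_i)-g(U_i)\}\ge c_kLd^{k/2}.$$

Part (b) concerns another step in the method of Khan et al., which replaces the population objective by a sample average. Without interaction, this step is unbiased. Here it loses the same factor $d^{(k-2)/2}$ unless $n$ is exponential in $d$, even with $\mu$ known on $S$ and every constraint enforced.

The margin in Theorem 3 cannot be removed either.

**Theorem 5.** *Let $d\ge2$ and $k\ge3$, and let $\mathcal F$ be $\mathcal F^{\rm op}_{k,L}$ or $\mathcal F^{\max}_{k,L}$. For every $R>0$, there are $\mu\in\mathcal F$, an overlap region whose complement is a slab, and a weight such that $W_{\rm pt}>R\,W_{\rm sharp}$.*

## 5 Discussion

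Among convex-body constraints on one derivative in two or more dimensions, unit-by-unit sharp bounds extend exactly one order beyond the Lipschitz case. An analyst who assumes second-order smoothness therefore has a reason to state it as a matrix interval. At higher orders, a wide pointwise interval need not mean that the policy value is poorly identified.

These results concern identification, and we have not derived rates for estimating the bounds. We also leave open fractional orders above one, the best dependence on $\delta$ in Theorem 3, and whether the width ratio is unbounded for every $K$ excluded by Theorem 1.

## Appendix A. Proofs of results

### A.1 Proof of Theorem 1

Sufficiency follows from Theorem 2(a), proved independently below, after translating $K$ to contain $0$. Take $\ell=-\infty$ and $u=\infty$. For $k=1$, let $c$ be the support function of $K$. For $k=2$, let $c(h)=\infty$ for $h\ne0$. We now prove necessity, so $k\ge2$.

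#### A.1.1 Chords and slabs

A linear functional $T\mapsto\sigma[T]$ on $\mathrm{Sym}^k$ is determined by the homogeneous polynomial $\sigma(\xi)=\sigma[\xi^{\otimes k}]$, and $\sigma[D^kf]=\sigma(\partial)f$. A boundary point of $K$ is *smooth* if it has a unique supporting hyperplane. Such points are dense in $\partial K$.

For a unit vector $\nu$, a *regular chord in direction $\nu$* is a segment $[T_-,T_+]$ that meets $\operatorname{int}K$, has smooth boundary points as its ends, and has $T_+-T_-$ equal to a positive multiple of $\nu^{\otimes k}$. We scale the normals $\sigma_\pm$ at $T_\pm$ so that $\sigma_\pm(\nu)=1$. Then $\sigma_+$ is maximized over $K$ at $T_+$, and $\sigma_-$ is minimized at $T_-$.

**Lemma 1.**

(a) *Let $T$ be a smooth boundary point with normal $\sigma$, and suppose $\sigma(\nu)\ne0$. There are regular chords in direction $\nu$ with an end, and the unit outer normal there, arbitrarily close to $T$ and its unit outer normal.*

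(b) *$K$ is the intersection of its supporting half-spaces at ends of regular chords.*

*Proof.* (a) The line through $T$ in direction $\nu^{\otimes k}$ meets $\operatorname{int}K$, because $T$ is smooth and the line is not tangent. Project $K$ along this line. Over the interior of the projection, $\partial K$ consists of the graphs of a concave and a convex function. Both are differentiable almost everywhere, with gradients that are continuous on the sets where they exist. Nearby points at which both are differentiable give the required chords.

(b) By (a), ends of regular chords are dense in $\partial K$. If the intersection were larger than $K$, its interior would meet $\partial K$ and so contain such an end. But each end lies on the boundary of one of the half-spaces. ∎

Fix a regular chord and $b>0$. Write $r=\langle\nu,x\rangle$ and $S=\{x:r\notin(0,b)\}$. Given $\tau\in\mathbb R^d$ and a measurable sign pattern $\epsilon:\mathbb R\to\{\pm1\}$, define
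$$\mathcal L\varphi(r)=\big(\sigma_{\epsilon(r)}(i\tau+\nu\,\partial_r)\varphi\big)(r).$$

**Lemma 2.** *Let $\varphi\in C_c^\infty((0,b);\mathbb C)$ and $\delta>0$. There are $\eta>0$ and $\mu\in\mathcal F_K$ such that the compact convex set $\mathcal J=\{(f-\mu)/\eta:f\in\mathcal I\}$ has the following properties.*

(a) *It is invariant under translations orthogonal to $\nu$.*

(b) *It contains $\operatorname{Re}\{\theta e^{i\langle\tau,x\rangle}\varphi(r)\}$ for every complex $\theta$ with $|\theta|\le1$.*

(c) *Any member $h$ that depends only on $r$ satisfies $\epsilon h^{(k)}\le|\mathcal L\varphi|+\delta$ a.e.*

*Proof.* Let $g=|\mathcal L\varphi|+\delta$. Choose $\mu$ with
$$D^k\mu(x)=T_{\epsilon(r)}-\eta\,\epsilon(r)g(r)\,\nu^{\otimes k}.$$
Since $T_+-T_-$ is a multiple of $\nu^{\otimes k}$, a polynomial plus a function of $r$ achieves this.

For $\phi$ as in (b), we have $D^k(\mu+\eta\phi)=T_\epsilon+\eta H$, where $H=D^k\phi-\epsilon g\nu^{\otimes k}$. The form $H$ is bounded uniformly in $x$ and $\theta$, and
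$$\epsilon\sigma_\epsilon[H]\le|\mathcal L\varphi|-g=-\delta.$$
The point $T_\epsilon$ is smooth with outer normal $\epsilon\sigma_\epsilon$. Hence, as $\eta\downarrow0$, the open sets $\{H:T_\epsilon+\eta H\in\operatorname{int}K\}$ increase to $\{H:\epsilon\sigma_\epsilon[H]<0\}$. By compactness, one $\eta$ works for all $x$ and $\theta$. This proves (b), and $\theta=0$ gives $\mu\in\mathcal F_K$.

Part (a) holds because $S$ and $D^k\mu$ are invariant under these translations. For (c), apply $\epsilon\sigma_\epsilon$ to $D^k(\mu+\eta h)-T_\epsilon=\eta(h^{(k)}-\epsilon g)\nu^{\otimes k}$. The result must be nonpositive. ∎

We will use the Peano representation. Let $h$ have a bounded $k$th derivative on $\mathbb R$ and vanish outside $(0,b)$. For $s\in(0,b)$ and any polynomial $Q$ of degree below $k$,
$$h(s)=\int_0^b\rho\,h^{(k)},\qquad \rho(r)=\frac{(s-r)_+^{k-1}-Q(r)}{(k-1)!}.\tag{1}$$

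#### A.1.2 The constraints must be directional

**Lemma 3.** *If $\mathcal F_K$ has the no-interaction property, then every regular chord has normals $\sigma_\pm(\xi)=\langle v_\pm,\xi\rangle^k$ for vectors with $\langle v_\pm,\nu\rangle=1$.*

*Proof.* Take $\epsilon$ constant and write $\sigma=\sigma_\epsilon$. Then $\mathcal L=P(\partial_r)$ for the monic polynomial $P(\zeta)=\sigma(i\tau+\zeta\nu)$ of degree $k$.

The set $\mathcal J$ of Lemma 2 has a greatest element $h_+$ and a least element $h_-$. They depend only on $r$ by (a), and $\pm h_\pm(s)\ge|\varphi(s)|$ by (b). Suppose that the kernel $\rho$ in (1) has constant sign on $[0,b]$, and choose the sign for which $\pm\rho=\epsilon|\rho|$. By (c),
$$|\varphi(s)|\le\int_0^b|\rho|\,\epsilon h_\pm^{(k)}\le\int_0^b|\rho|\,(|P(\partial_r)\varphi|+\delta).$$
Let $\delta\to0$. The resulting inequality holds for every test function $\varphi$. The Hahn–Banach theorem then gives a function $G$ on $(0,b)$ with $|G|\le|\rho|$ and $\varphi(s)=\int G\,P(\partial_r)\varphi$ for all $\varphi$.

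Let $E$ be the solution of $P(\partial)E=0$ with $E(t)=t^{k-1}/(k-1)!+O(t^k)$. The kernel $E(s-r)\mathbf 1\{r<s\}$ also represents $\varphi(s)$, so it differs from $G$ by a solution of the adjoint equation. Thus there is $N$ with $P(\partial)N=0$ such that
$$\big|E(s-r)\mathbf 1\{r<s\}+N(b-r)\big|\le|\rho(r)|,\qquad0\le r\le b.\tag{2}$$

First take $Q=0$. Then $\rho$ vanishes on $(s,b)$, so $N=0$. Since $s$ and $b$ are arbitrary, $|E(t)|\le t^{k-1}/(k-1)!$ for all $t>0$.

Next take $Q(r)=(s/b)^{k-1}(b-r)^{k-1}$. Then $\rho\le0$ on $[0,b]$ and $\rho(0)=0$. Letting $r\uparrow b$ in (2) shows that $N=\gamma E$ with $|\gamma|\le(s/b)^{k-1}$. Setting $r=0$ gives $E(s)=-\gamma E(b)$, and hence $|E(s)|/s^{k-1}\le|E(b)|/b^{k-1}$. Letting $s\downarrow0$ yields $|E(b)|\ge b^{k-1}/(k-1)!$.

The entire function $F(t)=(k-1)!\,E(t)/t^{k-1}$ therefore has modulus one on $(0,\infty)$. It follows that $F(t)\overline{F(\bar t)}=1$ identically, so $F$ has no zeros. It has exponential type and $F(0)=1$, so Hadamard factorization gives $F(t)=e^{\lambda t}$. Since $P(\partial)$ annihilates $t^{k-1}e^{\lambda t}$,
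$$\sigma(i\tau+\zeta\nu)=(\zeta-\lambda)^k.$$
Comparing coefficients of $\zeta^{k-1}$ gives $\lambda=-i\langle v,\tau\rangle$, where $v=\nabla\sigma(\nu)/k$. Setting $\zeta=0$ gives $\sigma(\tau)=\langle v,\tau\rangle^k$ for every $\tau$. Euler's identity gives $\langle v,\nu\rangle=1$. ∎

#### A.1.3 Order two

Let $k=2$, suppose that the property holds, and translate $K$ so that $0\in\operatorname{int}K$. We first show that $U=\max_{M\in K}q_M$ belongs to $\mathcal F_K$.

Let $\mu_t^+\in\mathcal F_K$ be the upper envelope for $\mu=0$ and $S=\{|x|\le t\}$. Taylor's theorem along rays gives $\mu_t^+\le U$. For the reverse direction, fix $M\in\operatorname{int}K$. Take a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. The function $\chi(m^{-1}\log|x|)\,q_M(x)$ has Hessian $\chi M+O(1/m)$ uniformly in $x$, so it lies in $\mathcal F_K$ for large $m$. It vanishes for $|x|\le e^{-2m}$ and equals $q_M$ for $|x|\ge e^{-m}$. Hence $\mu_t^+\to U$ as $t\downarrow0$, and $U\in\mathcal F_K$ by Arzelà–Ascoli.

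At almost every $x$, the Hessian $M=D^2U(x)$ exists and lies in $K$. Homogeneity gives $\nabla U(x)=Mx$ and $U(x)=q_M(x)$. Therefore, for every $h$,
$$U(x+h)\ge q_M(x+h)=U(x)+\langle\nabla U(x),h\rangle+\tfrac12h^\top D^2U(x)h.$$
The inequality between the outer terms survives mollification. For a smooth function, it forces the cubic Taylor term to be nonnegative in all directions, and hence zero. So $U$ is quadratic, and $U=q_B$ for some $B\in K$. Thus $M\preceq B$ for all $M\in K$. The same argument for $-K$ gives a least element $A\in K$.

By Lemmas 1(b) and 3, $K$ is an intersection of supporting half-spaces of the forms $\{v^\top Mv\le v^\top Bv\}$ and $\{v^\top Mv\ge v^\top Av\}$. Each contains $\{A\preceq M\preceq B\}$, so $K$ equals this interval. Since $K$ has nonempty interior, $A\prec B$.

#### A.1.4 Order three and above

**Lemma 4.** *Let $d\ge2$, and suppose that every regular chord has normals of the form in Lemma 3. Then some regular chord has $v_+\ne v_-$.*

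*Proof.* Take an end of a regular chord, with unit normal $\sigma$. The polynomial $\sigma(\xi)$ is a multiple of a power of a linear form. Since $d\ge2$, we can choose a unit vector $\nu$ with $|\sigma(\nu)|$ positive and arbitrarily small. Lemma 1(a) gives a regular chord in direction $\nu$ whose unit normal $\sigma'$ at one end has $|\sigma'(\nu)|\le2|\sigma(\nu)|$.

If $v_+=v_-$, this chord joins a minimizer and a maximizer of $\sigma'$. The width of $K$ in the direction $\sigma'$ is then
$$|\sigma'[T_+-T_-]|\le2\operatorname{diam}(K)\,|\sigma(\nu)|.$$
This is impossible for small $|\sigma(\nu)|$, because $K$ contains a ball. ∎

**Lemma 5.** *Let $k\ge3$, and suppose that some regular chord has normals of the form in Lemma 3 with $v_+\ne v_-$. Take $S=\{r\notin(0,k)\}$. For every $R>0$, there are $\mu\in\mathcal F_K$ and a weight with $W_{\rm pt}>R\,W_{\rm sharp}$.*

*Proof.* In this proof, $c$ and $C$ are positive constants depending only on $k$. The vectors $v_\pm$ are distinct and satisfy $\langle v_\pm,\nu\rangle=1$, so they are linearly independent. For large $\omega$, choose $\tau$ with $\langle v_\pm,\tau\rangle=\pm\omega$. Let
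$$\Pi(r)=\prod_{j=1}^{k-1}(j-r),$$
and let $\epsilon$ be the sign of $\Pi$. On the layer $(j,j+1)$, $0\le j\le k-1$, we have $\mathcal L=(\partial_r+i(-1)^j\omega)^k$.

*Step 1: an oscillation that is small in the outer layers.* Consider functions given on the layers by
$$\varphi_0(r)=e^{-i(-1)^j\omega r}Q_j(r),$$
where $Q_0$ and $Q_{k-1}$ are complex constants and the other $Q_j$ are complex polynomials of degree below $k$. There are $2+k(k-2)=(k-1)^2+1$ parameters. Requiring $\varphi_0$ to be $C^{k-2}$ at the knots $1,\dots,k-1$ imposes $(k-1)^2$ homogeneous linear conditions. A nonzero solution therefore exists. Normalize it so that $\sup_{[0,k]}|\varphi_0|=1$. Then $|Q_j'|\le C$ on $[j,j+1]$.

Because $k\ge3$, both $\varphi_0$ and $\varphi_0'$ are continuous. At $r=1$ this gives
$$-i\omega\varphi_0(1)=i\omega\varphi_0(1)+e^{i\omega}Q_1'(1).$$
Hence $|Q_0|\le C/\omega$, and likewise $|Q_{k-1}|\le C/\omega$. For large $\omega$, the supremum of $|\varphi_0|$ is thus attained in an inner layer. Equivalence of norms on polynomials gives $\int_1^{k-1}|\varphi_0|\ge c$.

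*Step 2: smoothing.* Fix $\chi\in C_c^\infty((0,k))$ equal to one on $[1/2,k-1/2]$. The function $\mathcal L(\chi\varphi_0)$ vanishes on the inner layers and has modulus at most $C/\omega$ on the outer ones. Let $\varphi$ be the mollification of $\chi\varphi_0$ at a small scale $t$.

At distance more than $t$ from the knots, $|\mathcal L\varphi|\le C/\omega$. Within distance $t$, we have $|\Pi|\le Ct$. There we also have $|\mathcal L\varphi|\le C_\omega/t$ with $C_\omega$ independent of $t$, since $\chi\varphi_0$ has bounded derivatives up to order $k-1$. These neighborhoods have total length at most $2kt$. For small enough $t$, therefore,
$$\int_0^k|\varphi|\ge c,\qquad\int_0^k|\Pi|\,|\mathcal L\varphi|\le C/\omega.\tag{3}$$
Apply Lemma 2 to this $\varphi$, with $b=k$ and $\delta=1/\omega$.

*Step 3: invariant perturbations are small.* Let $h\in\mathcal J$ depend only on $r$. Since $\Pi$ has degree $k-1$, we have $\int\Pi h^{(k)}=0$. Lemma 2(c) and (3) give
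$$\int_0^k|\Pi h^{(k)}|=2\int_0^k(\Pi h^{(k)})_+\le2\int_0^k|\Pi|(|\mathcal L\varphi|+\delta)\le C/\omega.$$
In (1), let $Q$ be the Lagrange interpolant of $(s-r)_+^{k-1}$ at the knots. Then $\rho$ is $C$-Lipschitz on $[0,k]$, uniformly in $s$, and vanishes at the zeros of $\Pi$. These zeros are simple, so $|\rho|\le C|\Pi|$. Consequently $\sup|h|\le C/\omega$.

*Step 4: the widths.* Let $\Gamma_N$ be a cube of side $N$ in $\nu^\perp$. Let $w_N$ be $N^{1-d}$ times the indicator of $\{z+r\nu:z\in\Gamma_N,\ 0<r<k\}$. By Lemma 2(b) and (3), $W_{\rm pt}\ge2c\eta$ for every $N$.

Let $\phi_N\in\mathcal J$ maximize $|\int\phi\,w_N|$, and let $\bar\phi_N\in\mathcal J$ be the average of $\phi_N(\cdot+z)$ over $z\in\Gamma_N$. Then
$$W_{\rm sharp}\le2\eta\left|\int_0^k\bar\phi_N(r\nu)\,dr\right|.$$
Members of $\mathcal J$ vanish outside the slab and have uniformly bounded $k$th derivatives, so they are uniformly bounded. Hence $\bar\phi_N(\cdot+z)-\bar\phi_N\to0$ for each fixed $z\perp\nu$. Every limit point of $\bar\phi_N$ in the compact set $\mathcal J$ therefore depends only on $r$. Step 3 gives $\limsup_{N\to\infty}W_{\rm sharp}\le C\eta/\omega$. Take $\omega$ large, and then $N$ large. ∎

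If $k\ge3$ and $\mathcal F_K$ had the property, Lemmas 3–5 would produce an instance with $W_{\rm pt}>W_{\rm sharp}$. This contradiction completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

The next lemma is a version of the convex-envelope construction of Azagra, Le Gruyer and Mudarra (2018).

**Lemma 6.** *Let $g:\mathbb R^d\to\mathbb R$ be such that $g-q_B$ is concave. Suppose that some real-valued $f\le g$ has $f-q_A$ convex, and let $V$ be the supremum of all such $f$. Then $A\preceq D^2V\preceq B$. If $g(x+h)-g(x)\le c(h)$ for all $x,h$, the same holds for $V$.*

*Proof.* Clearly $V\le g$ and $V-q_A$ is convex. For fixed $h$, the function
$$x\mapsto\tfrac12\{V(x+h)+V(x-h)\}-q_B(h)$$
is at most $g$, and is convex after subtracting $q_A$. It is therefore at most $V$. So the continuous function $V-q_B$ is midpoint concave, and hence concave. Applying the same comparison to $V(\cdot+h)-c(h)$, when $c(h)<\infty$, proves the last claim. ∎

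*Proof of Theorem 2(a).* Both families of classes are preserved by $f\mapsto-f$, so it suffices to find a greatest element. For $\mathcal H$, take
$$g(x)=u\wedge\inf_{y\in S}\{\mu(y)+c(x-y)\}.$$
This function dominates every member of $\mathcal I$, equals $\mu$ on $S$, and lies in $[\ell,u]$. It obeys the increment bound by subadditivity, so it belongs to $\mathcal I$.

With the Hessian constraint, take instead
$$g(x)=u\wedge\inf_{y\in S,\ z\in\mathbb R^d}\big\{\mu(y)+\langle\nabla\mu(y),x-z-y\rangle+q_B(x-z-y)+c(z)\big\}.$$
Members of $\mathcal I$ share their gradient on $S$, so Taylor's theorem shows that all are at most $g$. Again $g=\mu$ on $S$, and $g$ obeys the increment bound. Since $B\succeq0$, the function $g-q_B$ is an infimum of concave functions. Lemma 6 gives $V$ satisfying the Hessian and increment constraints, with $f\le V\le g$ for all $f\in\mathcal I$. Thus $V$ is the greatest element of $\mathcal I$. ∎

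*Proof of Theorem 2(b).* Take $x_0=0$ and let $K_0=K-D^kf_0(0)$. Suppose that both envelopes are attained in $\mathcal F$ whenever the overlap region is compact. We show that $\mathcal F_{K_0}$, and hence $\mathcal F_K$, has the property.

Let $f,g\in\mathcal F_{K_0}$ agree on an overlap region $S$. Let $\chi_m(x)=\chi(m^{-1}\log|x|)$, where $\chi:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and equal to $0$ on $[2,\infty)$. Since $\|D^{k-j}f(x)\|=O((1+|x|)^j)$, Leibniz's rule gives $D^k(\chi_mf)=\chi_mD^kf+O(1/m)$ uniformly. For large $m$, the compactly supported function $f_m=(1-m^{-1/2})\chi_mf$ therefore has its $k$th derivative in a compact subset of $\operatorname{int}K_0$. Define $g_m$ in the same way.

For small enough $\lambda>0$, Assumption 1 places $f_0+\lambda^kf_m(\cdot/\lambda)$ and $f_0+\lambda^kg_m(\cdot/\lambda)$ in $\mathcal F$. They agree on $\lambda S_m$, where $S_m$ is the closure of $\operatorname{int}S\cap\{|x|<m\}$. Write the greatest element of their identified set as $f_0+\lambda^kV_m(\cdot/\lambda)$. Then
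$$V_m\ge f_m\vee g_m,\qquad V_m=f_m\text{ on }S_m,\qquad D^kV_m(x)\in K-D^kf_0(\lambda x).$$
Choose $\lambda$ so small that the last set lies within $1/m$ of $K_0$ for $|x|\le m$. By Arzelà–Ascoli, a subsequence converges to some $V\in\mathcal F_{K_0}$ with $V\ge f\vee g$ and $V=f$ on $S$.

So any two members of an identified set $\mathcal I$ of $\mathcal F_{K_0}$ have an upper bound in $\mathcal I$. The compact sets $\{V\in\mathcal I:V\ge f\}$, $f\in\mathcal I$, then have the finite intersection property. A common point is a greatest element. The argument for a least element is symmetric. ∎

### A.3 Proof of Theorem 3

Let $\Delta(x)=\operatorname{dist}(x,S)$. Taylor expansion from a nearest point of $S$ gives
$$\mu^+-\mu^-\le2L\Delta^k/k!.\tag{4}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and let $\beta(x)=\chi(|x|^2)$. Then $\|D^j\beta\|\le C_j$, independently of $d$. Let $\gamma$ be the density of $N(0,I/(4d))$, and put $\kappa=\beta\gamma/\int\beta\gamma$. Markov's inequality gives $\int\beta\gamma\ge1/2$. For unit vectors $v$ we have $\|\partial_v^j\gamma\|_{L^1}\le C_jd^{j/2}$. So $\kappa$ is a probability density on the unit ball with
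$$\|\partial_v^{k-2}\kappa\|_{L^1}\le C_kd^{(k-2)/2}.\tag{5}$$

For $t\in\{2^j:j\in\mathbb Z\}$, let
$$E_t=\{3t/4\le\Delta\le9t/4\},\qquad E_t'=\{\Delta\le t/2\}\cup\{\Delta\ge5t/2\},$$
omitting any $t$ for which $E_t$ is empty. These sets are at least $t/4$ apart, so
$$0\vee\{1-32t^{-2}\operatorname{dist}(x,E_t)^2\}\ \le\ 1\wedge32t^{-2}\operatorname{dist}(x,E_t')^2.$$
Adding $32t^{-2}|x|^2$ makes the left side convex, and subtracting it makes the right side concave. Lemma 6 gives a function $\phi_t$ between them with $\|D^2\phi_t\|\le64t^{-2}$.

Let $F_t$ be the convolution of $\phi_t$ with $\kappa$ rescaled to the ball of radius $t/4$. It takes values in $[0,1]$, equals one on $\{t\le\Delta\le2t\}$, and is supported in $\{t/4\le\Delta\le11t/4\}$. Putting two derivatives on $\phi_t$ and the rest on the kernel, (5) gives $\|D^kF_t\|\le C_kd^{(k-2)/2}t^{-k}$.

Each point lies in at most four of these supports. The series $F=\sum_tt^kF_t$ converges locally uniformly and satisfies
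$$F=0\text{ on }S,\qquad F\ge(\Delta/2)^k,\qquad\|D^kF\|\le C_kd^{(k-2)/2}.$$
Both functions $\mu\pm\delta LF/(C_kd^{(k-2)/2})$ thus belong to $\mathcal I$. Hence
$$W_{\rm sharp}\ge c_k\,\delta L\,d^{-(k-2)/2}\int\Delta^kw,$$
and comparison with (4) finishes the proof. ∎

### A.4 Proof of Theorem 4

(a) Let $U$ be uniform on $[-1,1]^d$. Let $Z$ be independent of $U$, with independent coordinates drawn from the Gauss–Legendre nodes according to their normalized weights. Then $Z\in S$, and the coordinates of $Z$ and $U$ have equal moments up to order $k-1$.

Fix $f\in\mathcal I$ and replace the coordinates of $U$ by those of $Z$, one at a time. At each step, expand $f$ about zero in the coordinate being replaced. The terms of degree below $k$ have equal expectations, and each of the two remainders is at most $L/k!$. Since $f(Z)=0$, we obtain $|\mathbb Ef(U)|\le2Ld/k!$. This gives the bound on $W_{\rm sharp}$.

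With $\beta$ and $\Delta$ as in Section A.3, the bumps
$$x\mapsto\pm C_k^{-1}Lt^k\beta\big((x-y)/t\big)\tag{6}$$
belong to $\mathcal I$ whenever $0<t\le\Delta(y)$. So $\mu^+-\mu^-\ge2C_k^{-1}L\Delta^k$. The variable $\Delta(U)^2$ is a sum of $d$ independent terms in $[0,1]$, each with mean $(1-a)^3/3$. Jensen's inequality now gives $W_{\rm pt}\ge c_kLd^{k/2}$.

(b) Let $t^2=d(1-a)^3/12$. Each $\Delta(U_i)^2$ has mean $4t^2$. For $i\ne j$, the variable $|U_i-U_j|^2$ has mean $2d/3\ge8t^2$. Each of these variables is a sum of $d$ independent bounded terms. By Hoeffding's inequality and a union bound, with probability at least $1-n^2e^{-c_kd}$, we have $\Delta(U_i)\ge t$ for all $i$ and $|U_i-U_j|>2t$ for all $i\ne j$.

On this event, the positive bumps (6) centered at the $U_i$ have disjoint supports. Their sum $f$ and its negative both belong to $\mathcal I$, and $f(U_i)=C_k^{-1}Lt^k$ for every $i$. ∎

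### A.5 Proof of Theorem 5

It suffices to check the hypothesis of Lemma 5.

For $\mathcal F^{\rm op}_{k,L}$, every boundary point of $K$ is supported by a functional $T\mapsto\pm T(v,\dots,v)$. The normals of all regular chords therefore have the form in Lemma 3, and Lemma 4 supplies the required chord.

For $\mathcal F^{\max}_{k,L}$, take $\nu=(1,1,0,\dots,0)/\sqrt2$. Let $T$ have entries $T_{1\cdots1}=L/2$ and $T_{2\cdots2}=-L/2$, with all others zero, and put $T_\pm=T\pm2^{k/2-1}L\,\nu^{\otimes k}$. The only binding constraint at $T_+$ is $T_{1\cdots1}\le L$, and the only one at $T_-$ is $T_{2\cdots2}\ge-L$. So $[T_-,T_+]$ is a regular chord with $\sigma_+(\xi)=(\sqrt2\,\xi_1)^k$ and $\sigma_-(\xi)=(\sqrt2\,\xi_2)^k$. ∎
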